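\documentclass[]{article}

\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Learning Procedural Fairness, One Round at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a multi-agent multi-armed bandit, a policy is procedurally fair when every agent controls an equal share of its probability mass and spends that share on their favourite arms. Caiata, Blair, and Larson give an algorithm for learning such a policy and bound its regret, the number of rounds in which it misidentifies some agent's favourites. We give a short proof of their theorem for the same algorithm and under the same assumptions. The proof examines a single round and shows that, past an explicit threshold, round $t$ goes wrong with probability at most $2/(NKt)^3$, where $N$ is the number of agents and $K$ the number of arms. Summing over $t$ gives the theorem with a smaller failure probability. It also shows that the term in the original bound that grows polynomially with the horizon can be dropped, and that the expected regret is bounded on every instance.
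\end{abstract}

\section{Introduction}

A system that promises each participant an equal voice must first find out what each participant would ask for. When preferences are visible only through noisy rewards, it will sometimes spend a participant's share on an option they would not have chosen. The value of the promise depends on how often this happens.

\citet{caiata2026} pose this question for multi-agent multi-armed bandits (MA-MABs). Their algorithm estimates each agent's favourite arms from confidence intervals, maximizes a Nash welfare objective over the estimated sets, and explores uniformly with probability $t^{\gamma-1}$ in round $t$. Their main guarantee \citep[Theorem~2]{caiata2026} is that, with high probability, the number of rounds up to $T$ with an incorrect estimate is
\begin{equation}
\label{eq:original}
O\left(K+\frac{T^\gamma}{\gamma}+\left(\frac{(1+\alpha)^2\gamma K\ln(NKT)}{\Dmin^2}\right)^{1/\gamma}\right),
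\end{equation}
where $\alpha$ scales the intervals and $\Dmin$ is the smallest gap between an agent's favourite and non-favourite arms. The proof uses four lemmas and a corollary. It divides the regret between exploration and exploitation and intersects three events concerning the whole run: the estimates are always accurate, exploration is not too frequent, and exploration is not too rare.

Our starting point is that the estimates in a round do not depend on whether that round explores. There is therefore no need to divide the regret or to bound the amount of exploration from above. We ask only how likely one fixed round is to be wrong. This paper provides:

\begin{itemize}
\item A proof of \eqref{eq:original} from one deterministic observation about intervals and one probability estimate (Section~\ref{sec:regret}). The only outside results it uses are the inequalities of Markov and Hoeffding.
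\item A stronger conclusion from the same argument: the term $T^\gamma/\gamma$ can be dropped, the bound holds at all horizons at once, and the expected regret is bounded.
\item An example showing that the constant hidden in \eqref{eq:original} must depend on $\gamma$, as it does in both the original proof and ours.
\end{itemize}

\noindent{\bf Related Work}

The model, the algorithm, and the notion of regret are due to \citet{caiata2026}, and theirs is the only earlier proof of \eqref{eq:original} that we know of. We keep their application of Hoeffding's inequality \citep{hoeffding1963} to every possible sample size, which they credit to \citet{hossain2021}.

The techniques we use are classical. Bounding the error probability of a single round, and comparing estimates with a threshold halfway across the gap, both follow the analysis of $\varepsilon_n$-greedy by \citet[Theorem~3]{auer2002}; see also \citet{qi2023} for forced exploration. Those analyses only need the empirical leader to be optimal, whereas here the whole set of tied optimal arms must be recovered. Comparing arms through overlapping intervals is familiar from action elimination \citep{evendar2006}, and our estimate of the pull counts is an instance of the exponential moment method of \citet{chernoff1952}.

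With known means, procedural fairness is decomposability under dichotomous preferences. \citet{brandl2022} prove that the Nash product rule is decomposable, and \citet{fain2016} and \citet{aziz2017} prove that it lies in the core. We include a brief proof of these known facts so that the fairness guarantee is self-contained.

\section{Multi-Agent Multi-Armed Bandits}

There are $N\geq2$ agents and $K\geq2$ arms, indexed by $[N]$ and $[K]$. A \emph{policy} $P=(p_1,\dots,p_K)$ is an element of the probability simplex $\Delta^K$, and $e_k$ is the policy that always pulls arm $k$.

Each pair $(i,k)$ has an i.i.d.\ sequence of rewards in $[0,1]$ with mean $\mu^*_{i,k}$, and the $m$th pull of arm $k$ pays agent $i$ the $m$th term. Rewards of different agents may be dependent. Agent $i$'s \emph{favourite set} is $F_i:=\arg\max_{k}\mu^*_{i,k}$, which may contain several arms. The minimum gap is
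\[
\Dmin:=\min\left\{\mu^*_{i,j}-\mu^*_{i,k} : i\in[N],\ j\in F_i,\ k\notin F_i\right\}.
\]
Either $0<\Dmin\leq1$, or every arm is a favourite of every agent. In the latter case we set $\Dmin=\infty$ and $1/\Dmin=0$.

\begin{definition}[Decision Share]
Agent $i$'s decision share under $P$ is $\beta_i(P):=\sum_{k\in F_i}p_k$. The product $\prod_{i=1}^N\beta_i(P)$ is called the decision-share-based Nash welfare of $P$.
\end{definition}

\section{Procedural Fairness and the Core}

The following two notions from \citep{caiata2026} express equal voice for individuals and for groups, respectively.

\begin{definition}[Procedural Fairness]
A policy $P$ is procedurally fair if there are contributions $y_{i,k}\geq0$, vanishing whenever $k\notin F_i$, such that $\sum_k y_{i,k}=1/N$ for each agent $i$ and $\sum_i y_{i,k}=p_k$ for each arm $k$.
\end{definition}

\begin{definition}[Procedural Core]
A coalition $A\subseteq[N]$ blocks $P$ if some policy $Q$ satisfies $\frac{|A|}{N}\beta_i(Q)\geq\beta_i(P)$ for all $i\in A$, strictly for at least one. The procedural core is the set of policies that no coalition blocks.
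\end{definition}

\section{Learning Procedural Fairness}

We first recall why it is enough to learn the favourite sets. The statement combines Theorems~1 and~4 of \citep{caiata2026}. The proof uses the contributions of \citet{brandl2022} and the standard proportional fairness inequality (see, e.g., \citep{banerjee2022}).

\begin{theorem}
\label{thm:nash}
Every maximizer $P$ of the decision-share-based Nash welfare is procedurally fair and lies in the procedural core.
\end{theorem}

\begin{proof}
The uniform policy has positive welfare, so every $\beta_i(P)$ is positive. For any policy $Q$, the right derivative of $\sum_i\ln\beta_i((1-\varepsilon)P+\varepsilon Q)$ at $\varepsilon=0$ is at most zero, that is,
\begin{equation}
\label{eq:firstorder}
\sum_{i=1}^N\frac{\beta_i(Q)}{\beta_i(P)}\leq N.
\end{equation}
The members of a blocking coalition would alone contribute more than $N$ to this sum, so $P$ is in the core. Now let $y_{i,k}:=p_k\beta_i(e_k)/(N\beta_i(P))$. This vanishes for $k\notin F_i$, and $\sum_k y_{i,k}=1/N$. Taking $Q=e_k$ in \eqref{eq:firstorder} gives $\sum_i y_{i,k}\leq p_k$. Both sides sum to $1$ over $k$, so equality holds for every arm.
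\end{proof}

\subsection{Learning Algorithm}

Algorithm~\ref{alg:learn} restates the algorithm of \citep{caiata2026}. Here $n_k^t$ is the number of pulls of arm $k$ before round $t$, and $\hat\mu^t_{i,k}$ is agent $i$'s average reward from those pulls. Ties may be broken in any way. No decision depends on the horizon, so we let the algorithm run forever.

\begin{algorithm}[ht]
\caption{The Algorithm of Caiata, Blair, and Larson}
\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE $\gamma\in(0,1)$ and $\alpha\geq1$
\STATE In rounds $1,\dots,K$, pull each arm once
\FOR{$t=K+1,K+2,\dots$}
  \STATE $z_k^t\gets\sqrt{2\ln(NKt)/n_k^t}$ for each arm $k$
  \FOR{each agent $i$}
    \STATE Choose a leader $j\in\arg\max_k\hat\mu^t_{i,k}$
    \STATE $\hat F_i^t\gets\{k:\hat\mu^t_{i,k}+\alpha z_k^t\geq\hat\mu^t_{i,j}-\alpha z_j^t\}$
  \ENDFOR
  \STATE Choose $P^t_{\PF}\in\arg\max_{p\in\Delta^K}\prod_{i}\sum_{k\in\hat F_i^t}p_k$
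  \STATE Using fresh randomness, draw $E_t\sim\mathrm{Bernoulli}(t^{\gamma-1})$ and an independent uniform $\tilde k_t\in[K]$
  \STATE If $E_t=1$, pull $\tilde k_t$; otherwise pull an arm drawn from $P^t_{\PF}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
\label{sec:regret}

\noindent\textbf{Procedural Fairness Regret.}
A round $t>K$ is a \emph{mismatch} if $\hat F_i^t\neq F_i$ for some agent $i$. For $T\geq K$, the regret $R^{\PF}(T)$ is $K$ plus the number of mismatches up to round $T$.

We use two quantities, both nondecreasing in $t$:
\[
L_t:=\frac{8(1+\alpha)^2\ln(NKt)}{\Dmin^2},
\qquad
\tau(t):=(1+2\gamma KL_t)^{1/\gamma}.
\]
The first is the number of samples each arm needs. The second is a time by which each arm has, in expectation, at least twice that many. Call round $t$ \emph{late} if $t>K$ and $t\geq\tau(t)$.

We begin with the deterministic observation: short and accurate intervals fall into two separated groups, one of which is the favourite set.

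\begin{lemma}[Separation]
\label{lm:separation}
A round $t>K$ is not a mismatch if, for all $i$ and $k$,
\[
\text{\emph{(a)}}\quad|\hat\mu^t_{i,k}-\mu^*_{i,k}|\leq z_k^t
\qquad\text{and}\qquad
\text{\emph{(b)}}\quad n_k^t>L_t.
\]
\end{lemma}

\begin{proof}
Fix an agent $i$ with best mean $v:=\max_k\mu^*_{i,k}$, and let $I_k$ be the closed interval with centre $\hat\mu^t_{i,k}$ and radius $\alpha z_k^t$. The leader $j$ has the highest centre, so $\hat F_i^t=\{k:I_k\cap I_j\neq\emptyset\}$.

By (a), every point of $I_k$ is within $(1+\alpha)z_k^t$ of $\mu^*_{i,k}$, and by (b) this distance is less than $\Dmin/2$. Hence the intervals of favourite arms lie strictly above $v-\Dmin/2$, and any others lie strictly below it. So $j$ is a favourite, and $I_j$ misses the interval of every non-favourite. It meets the interval of every favourite, because by (a) and $\alpha\geq1$ these intervals all contain $v$.
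\end{proof}

Next, we show that both conditions are very likely to hold in any given late round.

\begin{lemma}[One Round]
\label{lm:round}
A late round $t$ is a mismatch with probability at most $2/(NKt)^3$.
\end{lemma}

\begin{proof}
Let $\delta:=(NKt)^{-4}$. Hoeffding's inequality \citep{hoeffding1963} states that an average of $m$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $z$ with probability at most $2e^{-2mz^2}$. For $z=\sqrt{2\ln(NKt)/m}$ this equals $2\delta$. A union bound over the $NK$ reward sequences and the possible sample sizes $m=1,\dots,t-1$ shows that (a) fails somewhere with probability at most $2NK(t-1)\delta$.

If $\Dmin=\infty$, then $L_t=0$ and (b) always holds. Otherwise $L_t\geq32\ln(NKt)$. Arm $k$ is pulled once initially, and is explored in each round $u>K$ independently with probability $u^{\gamma-1}/K$. Any further pulls only decrease $2^{-n_k^t}$, so
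\[
\mathbb E\bigl[2^{-n_k^t}\bigr]
\leq\frac12\prod_{u=K+1}^{t-1}\Bigl(1-\frac{u^{\gamma-1}}{2K}\Bigr)
\leq\exp\Bigl(-\sum_{u=1}^{t-1}\frac{u^{\gamma-1}}{2K}\Bigr)
\leq\exp\Bigl(-\frac{t^\gamma-1}{2\gamma K}\Bigr)
\leq e^{-L_t}.
\]
In the second step, the factor $\frac12\leq e^{-1/2}$ covers the terms $u\leq K$. The third step compares the sum with $\int_1^t x^{\gamma-1}\,dx$, and the last uses $t\geq\tau(t)$. By Markov's inequality,
\[
\Pr(n_k^t\leq L_t)\leq(2/e)^{L_t}\leq e^{-L_t/8}\leq\delta.
\]
By Lemma~\ref{lm:separation}, a mismatch has probability at most $2NK(t-1)\delta+K\delta\leq2NKt\,\delta$.
\end{proof}

Summing over rounds now gives the regret bound.

\begin{theorem}
\label{thm:regret}
Let $\alpha\geq1$ and $\gamma\in(0,1)$, and let $s\geq K$ be an integer. With probability at least $1-(NK)^{-3}s^{-2}$, Algorithm~\ref{alg:learn} satisfies, for all $T\geq K$ simultaneously,
\[
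R^{\PF}(T)\leq\max\{s,\tau(T)\}
=\max\left\{s,\ \left(1+\frac{16(1+\alpha)^2\gamma K\ln(NKT)}{\Dmin^2}\right)^{1/\gamma}\right\}.
\]
In particular, for each $T$, the bound \eqref{eq:original} holds with probability at least $1-(NK)^{-3}T^{-2\gamma}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:round}, the probability that some late round after $s$ is a mismatch is at most
\[
\sum_{t>s}\frac{2}{(NKt)^3}\leq\int_s^\infty\frac{2\,dx}{(NKx)^3}=\frac{1}{(NK)^3s^2}.
\]
If none is, every round $t\leq T$ counted in the regret has $t\leq s$ or $t<\tau(t)\leq\tau(T)$, which proves the first claim. For the second, take $s=K+\lfloor T^\gamma/\gamma\rfloor\geq T^\gamma$ and use $(1+16x)^{1/\gamma}\leq17^{1/\gamma}(1+x^{1/\gamma})$ for $x\geq0$.
\end{proof}

No strength is lost in the constants or in the probability. The original proof reaches the same expression $\tau(T)$ before passing to $O$-notation \citep[proof of Lemma~4]{caiata2026}, and its bound on the failure probability is at least $3/(NK)^3$ at every horizon. Already the choice $s=K$ improves on that probability, and it removes the term $T^\gamma/\gamma$.

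\section{Further Theoretical Results}

The proof of the main theorem is complete, and nothing in this section is needed for it.

\subsection{Bounded Expected Regret}

Since $\tau(t)$ grows at most polylogarithmically, there is a last round $t_*\geq K$ that is not late. It depends only on $N$, $K$, $\alpha$, $\gamma$, and $\Dmin$.

\begin{corollary}
For every $T\geq K$, we have $\mathbb E[R^{\PF}(T)]\leq t_*+1$. Almost surely, $P^t_{\PF}$ is procedurally fair and in the procedural core for all but finitely many $t$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:round}, the expected number of mismatches after $t_*$ is at most $\sum_{t>t_*}2/(NKt)^3<1$. In particular, their number is almost surely finite. Theorem~\ref{thm:nash} applies to $P^t_{\PF}$ whenever round $t>K$ is not a mismatch.
\end{proof}

\subsection{Dependence on the Exploration Rate}

Both proofs absorb a factor exponential in $1/\gamma$ into the $O$-notation. The next example shows that every proof must do so.

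\begin{proposition}
Fix $\gamma\in(0,1)$, $\alpha=5$, and $N=K=2$. There are instances, one for each large $T$, on which the expression inside \eqref{eq:original} equals $((24/25)^{1/\gamma}+o(1))T$, while $\Pr(R^{\PF}(T)\geq T/2)\to1$. Hence the constant in \eqref{eq:original} is at least $\frac12(25/24)^{1/\gamma}$.
\end{proposition}

\begin{proof}
Take deterministic rewards with
\[
\mu^*=\begin{bmatrix}1&1-\Delta\\1&0\end{bmatrix},
\qquad
\Delta^2=75\gamma T^{-\gamma}\ln(4T).
\]
For large $T$ we have $\Dmin=\Delta<1$, and the last term in \eqref{eq:original} equals $(24/25)^{1/\gamma}T$. The other two terms are $o(T)$.

Run all these instances with the same draws $(E_t,\tilde k_t)$, and let $Y_k^t\leq n_k^t$ count the exploratory pulls of arm $k$ before round $t$. For independent events whose probabilities have a divergent sum, the number that occur among the first $t$ is almost surely asymptotic to its expectation \citep[Section~2.3]{durrett2019}. Thus $Y_k^t\sim t^\gamma/(2\gamma)$ almost surely. So there is an almost surely finite round $\sigma$, the same for all $T$, from which $5(z_1^t+z_2^t)<1$. From then on $\hat F_2^t=\{1\}$ and $1\in\hat F_1^t$, which forces $P^t_{\PF}=e_1$.

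It follows that, almost surely for all large $T$, we have $n_2^T\leq\sigma+Y_2^T\leq3T^\gamma/(5\gamma)$. Every round $t\in[T/2,T]$ then satisfies
\[
(5z_2^t)^2\geq\tfrac{250}{3}\gamma T^{-\gamma}\ln(2T)\geq\Delta^2.
\]
In each such round, arm $2$ belongs to $\hat F_1^t$, so the round is a mismatch.
\end{proof}

\section{Discussion \& Conclusions}

\subsection{What the Proof Avoids}

Three parts of the original argument are no longer needed. The division into exploration and exploitation disappears, along with the upper tail bound on the number of exploratory rounds \citep[Lemma~2]{caiata2026}. The confidence intervals need not be valid from the start of the run \citep[Corollary~1]{caiata2026}, which is why our failure probability can tend to zero. Finally, the separate arguments for keeping favourites and for discarding other arms, which must allow for an incorrect leader \citep[Lemma~4]{caiata2026}, are replaced by one threshold that also shows the leader is correct. What remains is one estimate for the rewards and one for the exploration draws, both made in a single round.

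\subsection{The Cost of Exploration}

The term $T^\gamma/\gamma$ does have a role if one also wishes to charge every exploratory round, since such a round sets the agents' preferences aside. The number $S_T$ of these rounds up to $T$ satisfies $\mathbb E[2^{S_T}]=\prod_{t=K+1}^T(1+t^{\gamma-1})\leq e^{T^\gamma/\gamma}$. By Markov's inequality, $S_T\leq2T^\gamma/\gamma$ except with probability $(e/4)^{T^\gamma/\gamma}$, so \eqref{eq:original} also bounds $R^{\PF}(T)+S_T$ with high probability. In every round that this larger quantity does not count, the policy actually played is procedurally fair and in the procedural core. On a fixed instance, then, the algorithm eventually knows what every agent wants, and any later departure from equal voice is due to its continued exploration.

\end{document}
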